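# Compressive Sensing with (1+o(1))s Orthonormal Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling schemes adapted to the support of an $s$-sparse signal allow $\ell_1$ recovery from orthonormal measurements, but their guarantees exceed the necessary number $s$ by logarithmic factors. We ask how many measurements are needed when they may also be adapted to the signs of the signal. We show that the answer is $(1+o(1))s$. This holds for every pair of orthonormal bases whose local coherences have a polylogarithmic sum, including the Fourier–canonical and Fourier–Haar pairs. It holds for almost every support and for every complex signal on that support, and the sparsity may range from polylogarithmic to nearly linear in the dimension $n$. The decoder is ordinary $\ell_1$ minimization, and the constant $1$ is optimal. The signs are essential: for a generic basis pair, any scheme that knows only the support needs $(2-o(1))s\log(n/s)$ measurements.

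**Index Terms:** Compressive sensing, orthonormal basis, sample complexity, dual certificate, Riesz product.

## I. Introduction

Let $\Psi,\Phi\in\mathbb C^{n\times n}$ be unitary, and let $x_0$ be a signal for which $\theta_0=\Psi x_0$ is $s$-sparse. We observe the entries of $\Phi x_0$ indexed by a set $\Omega$. With $U=\Phi\Psi^*$, the standard decoder of compressive sensing is

$$\textbf{(P)}\qquad \min_{\theta\in\mathbb C^n}\|\theta\|_1\quad\text{s.t.}\quad U_\Omega\theta=U_\Omega\theta_0 .$$

The required size of $\Omega$ depends on what is known when $\Omega$ is chosen. We distinguish three cases.

(a) **The bases are known.** Uniform sampling needs $O(s\log n)$ measurements for incoherent bases [2], [3]. Sampling according to local coherence extends such guarantees, with further logarithmic factors, to the Fourier–Haar pair [4].

(b) **The support is also known.** Support-adapted schemes were developed in [1], [5], [6]. Zhou, Zhang and Liang [1] sample according to their $\pi$-coherence, which is defined for every basis pair. For random signs they obtain $O(s\log s\log n)$ measurements in both Fourier examples. They also give a necessary condition of order $s$.

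(c) **The signs are also known.** Whether (P) succeeds depends on the signal only through $\operatorname{sgn}(\theta_0)$, so this case is the limit of all signal-adapted sampling.

The multi-phase scheme of [1] estimates the whole signal but uses only the estimated support to choose further measurements. This suggests the question of the present paper: how much are the discarded signs worth? In particular, can the rows of a *given* matrix $U$ be selected so that (P) meets the necessary condition $s$?

### A. Main Contributions

We prove that they can, with the optimal leading constant. Under a mild condition on the sum of the local coherences, every signal on a typical support is recovered from some set of $(1+\varepsilon)s$ measurements (Theorem 1). The same set gives robustness to noise (Theorem 3).

We also prove that the two main features of this statement are necessary (Theorem 2). If $\Omega$ may depend on the support but not on the signs, a generic basis pair requires $(2-o(1))s\log(n/s)$ measurements. The same number can be required on exceptional supports even when the signs are known.

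The main technical step builds, for all sign patterns at once, a distribution on those measurements that are unusually well correlated with the signal. This distribution keeps the second moments of the original basis.

### B. Related Work

For random supports, Ruetz [7] obtains $O((s+\Lambda)\log^3n)$ measurements, where $\Lambda$ is the sum of the local coherences. Real Gaussian measurements have the threshold $(2+o(1))s\log(n/s)$ as $s/n\to0$ [8]. For subsampled bounded unitary matrices, Chen et al. prove recovery at linear sparsity on random supports [9] and establish the Gaussian phase transition [10]. In all of these results the number of measurements per nonzero entry grows at least logarithmically in $n/s$. We know of no earlier guarantee for these basis pairs in which that ratio tends to one.

Choosing examples for a fixed learner with knowledge of the target is the subject of teaching complexity [11]. In the results for linear learners in [12] the teacher may construct examples freely. Here they must be rows of $U$.

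The proof borrows several tools:

- Riesz products are classical in the theory of lacunary series [13]. Our sequential use of them resembles the linear tilts of [14].
- Exponential potentials come from balancing games [15]. Potential arguments have recently been applied to random subsystems of bounded orthonormal systems [16].
- Successive correction of a certificate is the golfing scheme [17]. A version with clipping appears in [9].
- Exact interpolation on the support uses volume sampling [18], the lower barrier of [19], and discrepancy halving [20], [21].

### C. Organization and Notations

Section II defines the sample complexity, Section III states the results, Section IV outlines the construction, and Section V concludes. Proofs are in the appendices.

Throughout, $n\ge8$, $L=\log(n/s)$, and $S$ is the support of $\theta_0$. The vector $g_T$ is the restriction of $g$ to $T$, padded with zeros when needed. We use the *real* inner product $\langle g,h\rangle=\operatorname{Re}g^*h$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$.

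## II. Signal Model and Sample Complexity

Put $u_j=U^*e_j$, so that the $j$th measurement is $u_j^*\theta_0$. The local coherences and their sum are

$$\mu_j=\|u_j\|_\infty^2\ge 1/n,\qquad \Lambda=\sum_{j=1}^n\mu_j .$$

We make no assumption on the signs or magnitudes of the nonzero entries of $\theta_0$.

**Definition 1.** The *sample complexity* $m(\theta_0)$ is the least $|\Omega|$ for which $\theta_0$ is the unique minimizer of (P).

Any sampling scheme that succeeds on $\theta_0$ with the decoder (P) takes at least $m(\theta_0)$ measurements. As in [1], information about the signal may influence $\Omega$, but it does not enter the objective.

## III. Main Results

### A. Performance Guarantee

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $U$ be any unitary matrix, and suppose that*

$$s\ge C_\varepsilon(\Lambda\log n)^{32},\qquad \log(n/s)\ge C_\varepsilon\log^2(\Lambda\log n).\tag{1}$$

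*Then, for all but a fraction $e^{-\sqrt s}$ of the sets $S$ of size $s$, every $\theta_0\in\mathbb C^n$ with support $S$ satisfies*

$$m(\theta_0)\le(1+\varepsilon)s .$$

*Proof.* See Appendix A. ∎

If $\Lambda\le(\log n)^{O(1)}$, this gives $m(\theta_0)\le(1+o(1))s$ throughout the range

$$(\log n)^{C}\le s\le n\exp\big(-(\log\log n)^3\big).$$

Coherence restricts the range of $s$, but it does not multiply the number of measurements. We have not tried to optimize the exponent $32$ or the constants.

### B. Complexity and Coherence Pattern

We revisit the three examples of [1].

**Example 1** (Fourier–canonical). Here $\Lambda=1$, as for any pair of mutually unbiased bases. On typical supports, knowledge of the signs reduces the bound $O(s\log s\log n)$ of [1] to $(1+o(1))s$.

**Example 2** (Fourier–Haar). The mutual coherence is $1$, but $\Lambda=O(\log n)$ [4]. The conclusion is the same as in Example 1.

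**Example 3** (highly coherent pairs). If $\Psi=\Phi$, then $m(\theta_0)=s$. Nevertheless, Theorem 1 needs some condition on coherence. Let $U$ be block diagonal, each block having columns proportional to $(1,1,1)$, $(1,-1,0)$ and $(1,1,-2)$. No row has its largest modulus in the first column. A block in which only that column is active therefore needs two measurements. For $1\ll s\ll n$, typical supports thus have $m(\theta_0)\ge(4/3-o(1))s$.

### C. Necessary Conditions

The constant in Theorem 1 is optimal.

**Proposition 1.** *For every $U$ and $S$, we have $m(\theta_0)\ge s$ for Lebesgue-almost every choice of phases on $S$. If $U$ is real, this also holds for every real $\theta_0$ with support $S$.*

*Proof.* See Appendix B. ∎

The next theorem shows that both the dependence on signs and the exclusion of some supports are necessary.

**Theorem 2.** *Let $\varepsilon\in(0,1)$, $s\ge C_\varepsilon\log n$ and $L\ge C_\varepsilon\log\log n$, with $C_\varepsilon$ sufficiently large.*

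*(a) Fix $S$ and let $U$ be a Haar-distributed real orthogonal matrix. With probability at least $1-1/n$, every set $\Omega$ recovers at most a fraction*

$$(1+\varepsilon)\frac{|\Omega|}{2s\log(n/s)}$$

*of the $2^s$ real sign patterns on $S$.*

*(b) If $s$ is a power of $4$ dividing $n$, there are an orthogonal $U$ with $\Lambda=O(\log n)$ and an $s$-sparse $\theta_0$ with $m(\theta_0)\ge(2-\varepsilon)s\log(n/s)$.*

*Proof.* See Appendix C. ∎

The bound in (a) is linear in $|\Omega|$. It therefore applies to any randomized support-adapted scheme, with $\mathbb E|\Omega|$ in place of $|\Omega|$. A Haar matrix has $\Lambda=O(\log n)$ with high probability, so Theorem 1 applies to the same matrices. For them the signs save a factor of at least $(2-o(1))\log(n/s)$.

### D. Robustness to Noise

Suppose that the data $y_0$ satisfy $\|y_0-U_\Omega\theta_0\|_2\le\delta$, and consider

$$\textbf{(Q)}\qquad \min_\theta\|\theta\|_1\quad\text{s.t.}\quad\|U_\Omega\theta-y_0\|_2\le\delta .$$

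**Theorem 3.** *In Theorem 1, the set $\Omega$ of size at most $(1+\varepsilon)s$ can be chosen so that, for all such $y_0$ and $\delta$, every minimizer $\hat\theta$ of (Q) satisfies*

$$\|\hat\theta-\theta_0\|_2\le C_\varepsilon(\Lambda\log n)\sqrt n\,\delta .$$

*Proof.* See Appendix D. ∎

Up to the factor $\Lambda\log n$, this is the order of the bound stated for general bases in [1, Theorem 4].

## IV. Multi-Phase Construction of the Measurement Set

This section is an informal guide to the proof. Let $r=\operatorname{sgn}(\theta_0)$. We seek a combination of few vectors $u_j$ that equals $r$ on $S$ and has modulus below $1$ elsewhere.

Suppose that $U$ is real with entries $\pm n^{-1/2}$. One expects about $s$ rows whose correlation with $r$ is $\sqrt{2L}$ times the typical value. A signed sum of $m\approx s$ such rows, scaled to be near $r$ on $S$, has entries of variance about $s/(2mL)$ off $S$. All but about $s$ of those entries lie within $\sqrt{2L}$ standard deviations, that is, below $\sqrt{s/m}$. The two logarithms cancel, and the threshold is $m=s$.

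The construction has four phases.

1. **Tilt.** A truncated Riesz product reweights the rows toward $r$. A few coordinates are skipped to keep the moments under control, and these are treated recursively.
2. **Sample.** We draw slightly more than $s$ rows. Volume sampling makes them nearly span $\mathbb C^S$.
3. **Correct.** The error on $S$ is represented in the same way at a small sampling rate, repeatedly. This error depends on the earlier draws, which is why the tilt must work for every sign pattern.
4. **Complete.** A few more rows make the system well conditioned on $S$ and absorb the remaining error exactly.

## V. Conclusion

For basis pairs of moderate total coherence and for typical supports, the counting bound $s$ is asymptotically the true sample complexity of $\ell_1$ minimization. For generic bases, the logarithm in support-adapted sampling is the cost of not knowing the signs. Like the guarantee in [1], ours is an oracle result, and it does not provide a scheme that learns the required information from the measurements. Some lower bound on $s$ is needed, since Walsh measurements require $\log_2n$ rows even when $s=1$. The sharp range of $s$ remains open.

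## Appendix A: Proof of Theorem 1

Put $\xi=\varepsilon/1000$ and $D=D_0\Lambda\log n$, where $D_0$ is a large constant depending only on $\xi$. Inequalities that hold once $D_0$ is large are used without comment. For a suitable $C_\varepsilon$, condition (1) gives

$$s\ge D^{32},\qquad 100\,\xi^{-4}\log^2D\le L\le D/D_0 .\tag{2}$$

Set $\tau^2=2(1-5\xi)L$ and $t_0=D^{-10}s\ge D^{22}$. Write $\hat u_j=u_j/\sqrt{\mu_j}$ and $W_\Omega=\operatorname{span}\{u_j:j\in\Omega\}$.

We use two norms:

$$\|g\|_\mu=\sum_j\sqrt{\mu_j}\,|u_j^*g|,$$

$$\mathcal N(g)=\min\Big\{\|g'\|_\infty+\frac{D^2}{\sqrt s}\|g''\|_\mu:\ g=g'+g'',\ g'_S=0\Big\}.$$

For a multiple of a single $u_j$, the norms $\|\cdot\|_\mu$ and $\|\cdot\|_\infty$ agree. Since $\|g\|_\mu\le\sqrt\Lambda\|g\|_2$,

$$\mathcal N(g)\le D^3\|g\|_2/\sqrt s,\qquad \mathcal N(g)\le D^3\|g\|_\infty .\tag{3}$$

A *plan* is a finite family $(p_k,v_k)$ of intensities $p_k\ge0$ and vectors $v_k$. Each $v_k$ is a multiple of one $u_j$, called its row. A plan has four parameters:

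- its *mean* $\sum p_kv_k$;
- its *size* $\sum p_k$;
- its *variance* $\max_{l,\,|\zeta|=1}\sum p_k\langle v_k,\zeta e_l\rangle^2$;
- its *step* $\max\|v_k\|_\infty$.

*Dilation* by $\lambda$ replaces $(p_k,v_k)$ by $(\lambda p_k,v_k/\lambda)$. It keeps the mean, multiplies the size by $\lambda$, and divides the variance and step by $\lambda$. Under unions of plans, means and sizes add and variances are subadditive.

Random nonnegative integers $X_k$ are *admissible counts* for $(p_k)$ if

$$\mathbb E\exp\Big(\sum f_kX_k\Big)\le\exp\Big(\sum p_k(e^{f_k}-1)\Big)\quad\text{for all real }(f_k).\tag{4}$$

Differentiating at $f=0$ gives $\mathbb EX_k=p_k$. Independent Poisson counts are admissible. The rows with $X_k>0$ are *selected*.

Finally, $\Omega$ is *nearly spanning* if the $s\times s$ matrix $Q_\Omega=\sum_{j\in\Omega}(\hat u_j)_S(\hat u_j)_S^*$ has at most $2\xi s$ eigenvalues below $sD^{-3/2}$. This property passes to supersets.

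The following five lemmas are proved in Appendix E.

**Lemma 1.** *All but a fraction $e^{-\sqrt s}$ of the supports $S$ have the following property. Let $T\subseteq S$ with $t=|T|\ge t_0$, and let $r$ be unimodular on $T$ and zero elsewhere. Then there are $A\subseteq T$ with $|T\setminus A|\le\xi^2t/4$ and a plan with mean $z$ such that*

$$\text{size}\le(1+2\xi)t,\quad\text{variance}\le\frac{1+\xi}{\tau^2},\quad\text{step}\le\sqrt{D/t},\quad\mathcal N(z-r_A)\le D^{-2}.$$

*Moreover, there are $b_k\in\mathbb C^A$ with $\|b_k\|_2\le1$ and $\|\sum p_kb_kb_k^*-I\|_{\rm tr}\le D^{-5}t$. Each $b_k$ equals $(\hat u_j)_A$, where $j$ is the row of $v_k$, times a scalar of modulus at most $\sqrt{D/t}$.*

Fix such a support $S$.

**Lemma 2.** *Every $r$ supported on $S$ with $\|r\|_\infty\le1$ has a plan with mean $z$ such that*

$$\text{size}\le(1+4\xi)s,\quad\text{variance}\le\frac{1+8\xi}{2L},\quad\text{step}\le D^{-10},\quad\mathcal N(z-r)\le D^{-1}.$$

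*If $r$ is unimodular on $S$, this plan contains the plan of Lemma 1 for $T=S$.*

**Lemma 3.** *Consider admissible counts for a plan with mean $z$, step at most $D^{-9}$ and variance at most $\sigma^2$, where $\sigma\ge1/D$. With probability at least $\xi/2$, we have $\sum X_k\le(1+\xi)\sum p_k$, and some $r'$ supported on $S$ satisfies*

$$\|r'\|_\infty\le5\sigma\sqrt{\log D},\qquad\mathcal N\Big(z-\sum X_kv_k-r'\Big)\le(1+3\xi)\sigma\sqrt{2L}.$$

**Lemma 4.** *For the plan of Lemma 1 with $T=S$, there are intensities $q_k$ with $\sum(q_k-p_k)_+\le D^{-5}s$, and admissible counts for $(q_k)$, such that the selected rows are nearly spanning with probability at least $1-e^{-s}$.*

**Lemma 5.** *Let $\Omega_0$ be nearly spanning with $|\Omega_0|\le3s/2$. Let $r$ be supported on $S$, and let $z\in W_{\Omega_0}$ satisfy $\mathcal N(r-z)\le1-\xi$. Then there are $\Omega\supseteq\Omega_0$ with $|\Omega|\le|\Omega_0|+27\xi s$ and $z'\in W_\Omega$ such that*

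$$z'_S=r,\qquad\|z'_{S^c}\|_\infty\le1-\xi,\tag{5}$$

$$\|h_S\|_2\le2D\big(\sqrt n\,\|U_\Omega h\|_2+\|h_{S^c}\|_1\big)\quad\text{for all }h\in\mathbb C^n.\tag{6}$$

We now prove the theorem. Let $r=\operatorname{sgn}(\theta_0)$.

**First draw.** Dilate the plan of Lemma 2 for $r$ by $1+30\xi$. On the part coming from $T=S$, raise each intensity to $q_k$ if it is smaller than $q_k$. The total increase is at most $D^{-5}s$, on vectors with $\|v_k\|_\infty\le\sqrt{D/s}$. Hence the mean moves by at most $D^{-5/2}$ in the norm $\mathcal N$, and the variance grows by at most $D^{-4}$. The new plan has size at most $(1+35\xi)s$ and variance at most $(1-20\xi)/(2L)$.

Take the counts of Lemma 4 and add independent Poisson counts for the remaining intensity. These counts are admissible. Since $\xi/2>e^{-s}$, some outcome satisfies the conclusions of both Lemmas 3 and 4. We obtain a nearly spanning set $\Omega_1$ of size at most $(1+37\xi)s$, a vector $z_1\in W_{\Omega_1}$, and a vector $r_1$ supported on $S$, with

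$$\|r_1\|_\infty\le\rho_1:=4\sqrt{\frac{\log D}{L}},$$

$$\mathcal N(r-z_1-r_1)\le(1+3\xi)\sqrt{1-20\xi}+\frac2D\le1-6\xi .$$

**Corrections.** Put $\alpha=\xi/\log D$ and $\rho_k=e^{1-k}\rho_1$. Suppose that $r_k$ is supported on $S$ and $\|r_k\|_\infty\le\rho_k$. Dilate the plan of Lemma 2 for $r_k/\rho_k$ by $\alpha$. Apply Lemma 3 with Poisson counts and $\sigma^2=1/(\alpha L)$, and multiply the result by $\rho_k$. This gives a combination $z_{k+1}$ of at most $2\alpha s$ rows and a vector $r_{k+1}$ supported on $S$, with

$$\mathcal N(r_k-z_{k+1}-r_{k+1})\le\frac{2\rho_k}{\sqrt\alpha},\qquad\|r_{k+1}\|_\infty\le\frac{5\rho_k\log D}{\sqrt{\xi L}}\le\rho_{k+1}.$$

Perform $\lceil4\log D\rceil$ corrections. They use at most $10\xi s$ rows. By (2), their errors sum to at most $13\log D/\sqrt{\xi L}\le\xi$. The last residual has entries at most $D^{-4}$, so its $\mathcal N$-norm is at most $1/D$ by (3). Thus $z=\sum z_k$ uses a nearly spanning set of at most $(1+47\xi)s$ rows, and $\mathcal N(r-z)\le1-\xi$.

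**Recovery.** Lemma 5 gives $\Omega$ with $|\Omega|\le(1+74\xi)s\le(1+\varepsilon)s$. By convexity and (5), every $h$ satisfies

$$\|\theta_0+h\|_1-\|\theta_0\|_1\ge\langle r,h\rangle+\|h_{S^c}\|_1\ge\langle z',h\rangle+\xi\|h_{S^c}\|_1 .\tag{7}$$

If $h\ne0$ and $U_\Omega h=0$, then $\langle z',h\rangle=0$, and $h_{S^c}\ne0$ by (6). So $\theta_0$ is the unique minimizer. ∎

## Appendix B: Proof of Proposition 1

If $\theta_0$ minimizes (P), the optimality condition gives $z\in W_\Omega$ with $z_S=\operatorname{sgn}(\theta_0)$. For $|\Omega|<s$, this confines the phases to a proper complex subspace of $\mathbb C^S$. There are finitely many such subspaces, and each meets the torus in a null set.

If $U$ and $\theta_0$ are real and $|\Omega|<s$, then $U_\Omega$ has a nonzero real null vector supported on $S$. The objective is affine along this vector near $\theta_0$, so $\theta_0$ is not a unique minimizer. ∎

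## Appendix C: Proof of Theorem 2

Put $\eta=\varepsilon/20$. Let $B$ and $B'$ consist of the columns of $U$ indexed by $S$ and $S^c$. Fix a real $B$, and let $B'$ be a uniformly random orthonormal basis of the orthogonal complement of its range. Let $\Pi$ be the projection onto that complement.

For a fixed unit vector $x$ in the complement, $B'^Tx$ is distributed as $g/\|g\|_2$, with $g$ standard Gaussian in $\mathbb R^{n-s}$. The Gaussian and chi-square tail bounds give

$$\mathbb P\big(\|g\|_\infty^2\le2(1-2\eta)L\big)\le\exp(-se^{\eta L}/2),\qquad\mathbb P\big(\|g\|_2^2>(1+\eta)n\big)\le e^{-\eta^2n/8}.$$

For each $\Omega$ of size $\lfloor2sL\rfloor$, take a $1/n$-net of the unit sphere of $\Pi\mathbb R^\Omega$. Together these nets have at most $\exp(6s\log^2n)$ points. Since $e^{\eta L}\ge\log^4n$, a union bound applies. With probability at least $1-n^{-2}$, every real $v$ with at most $2sL$ nonzero entries satisfies

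$$\|B'^Tv\|_\infty\ge\Big(\sqrt{\frac{2(1-2\eta)L}{(1+\eta)n}}-\frac1n\Big)\|\Pi v\|_2 .$$

Suppose that $|\Omega|\le2sL$ and that $\Omega$ recovers the real sign pattern $r$. Then some real $v$ supported on $\Omega$ has $B^Tv=r$ and $\|B'^Tv\|_\infty\le1$. Hence

$$\|v\|_2^2=s+\|\Pi v\|_2^2\le(1+4\eta)\frac n{2L}.$$

Since $s=\langle Br,v\rangle\le\|U_\Omega r\|_2\|v\|_2$, we obtain

$$\|U_\Omega r\|_2^2\ge\frac{2s^2L}{(1+4\eta)n}.\tag{8}$$

(a) Concentration on the sphere and $s\ge C_\varepsilon\log n$ show that, with probability at least $1-n^{-2}$, every row of $B$ has squared norm at most $(1+\eta)s/n$. For uniform signs we then have $\mathbb E\|U_\Omega r\|_2^2\le(1+\eta)|\Omega|s/n$. Markov's inequality and (8) prove the claim for $|\Omega|\le2sL$. For larger sets it is trivial.

(b) The $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^T-I$ is orthogonal, has entries $\pm\frac12$, and fixes $\mathbf 1$. Let $B$ be $\sqrt{s/n}$ times a stack of $n/s$ copies of its $s\times s$ Kronecker power. The entries of $B$ are $\pm n^{-1/2}$. With high probability those of $B'$ are $O(\sqrt{\log n/n})$, so $\Lambda=O(\log n)$. For $r=\mathbf 1_S$ we have $\|U_\Omega r\|_2^2=|\Omega|s/n$, and (8) gives the claim. ∎

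## Appendix D: Proof of Theorem 3

Let $h=\hat\theta-\theta_0$. Then $\|U_\Omega h\|_2\le2\delta$, and the left side of (7) is nonpositive. Since $z'\in W_\Omega$ and $\|z'\|_2\le\sqrt n$, inequality (7) gives $\|h_{S^c}\|_1\le2\sqrt n\,\delta/\xi$. By (6), $\|h\|_2\le10D\sqrt n\,\delta/\xi$. ∎

## Appendix E: Proof of Technical Lemmas

### Proof of Lemma 1

Let $\Gamma$ be the set of $\lceil D^6\rceil$th roots of unity. By (3), rounding the phases of $r$ to $\Gamma$ costs at most $\pi D^{-3}$ in the norm $\mathcal N$. It therefore suffices to treat phases in $\Gamma$ and prove $\mathcal N(z-r_A)\le2D^{-3}$.

**Step 1: a bounded orthonormal system.** Let $\mathcal A=\{\pm u_j,\pm\mathrm iu_j:1\le j\le n\}$, and write $\mu_a=\|a\|_\infty^2$. Then $\frac12\sum_{a\in\mathcal A}\langle a,g\rangle a=g$ for all $g$.

A *profile* is a function on $\mathcal A$ of the form

$$w(a)=\frac tM\sum_{k=1}^M\langle a,\zeta_ke_{l_k}\rangle^2+\frac{\xi t\mu_a}{2\Lambda},\qquad M=\lceil D^2\rceil,\quad\zeta_k\in\Gamma,\quad 1\le l_k\le n.$$

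For each $t\ge t_0$ there are at most $(n|\Gamma|)^M\le e^t$ profiles. For every $(T,r)$, some profile is *dominating*, meaning that

$$w(a)\ge\sum_{l\in T}\langle a,r_le_l\rangle^2\quad\text{for all }a\in\mathcal A.\tag{9}$$

To see this, draw the $l_k$ independently and uniformly from $T$, and put $\zeta_k=r_{l_k}$. By Hoeffding's inequality, (9) fails at a given $a$ with probability at most $\exp(-M\xi^2/(2\Lambda^2))<1/(4n)$.

Given any profile, define

$$y(a)=\sqrt{\frac t{w(a)}}\,a,\qquad c(a)=\frac{w(a)}{w(a)+w(\mathrm ia)},\qquad\int f=\frac1{2t}\sum_{a\in\mathcal A}w(a)f(a).$$

The functions $w$ and $c$ are even, so odd functions integrate to zero. Also $0<c<1$ and

$$\int1=1+\xi,\qquad\|y\|_\infty^2\le D,\qquad\int\langle y,g\rangle y=g,\qquad\int c\,yy^*=I .$$

In particular, $\mathcal B=\{\operatorname{Re}y_l,\operatorname{Im}y_l:1\le l\le n\}$ is an orthonormal system. For a dominating profile we have in addition

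$$\sum_{l\in T}\langle y,r_le_l\rangle^2\le t,\qquad c\,\|y_T\|_2^2\le t .\tag{10}$$

**Step 2: the procedure.** Put

$$\kappa=\tau/\sqrt t\le D^{-21/2},\qquad H=e^{(1-2\xi)L},\qquad K=e^{\xi^2L}\ge D^{100},\qquad\gamma=D^{-7}.$$

The procedure takes a profile and reads $t$ pairs $(l,\zeta)$ with distinct indices $l$. It maintains a set $A$ of accepted indices, initially empty, and positive functions $R,R'$ on $\mathcal A$, initially $1$. Write $\tilde R=R\,\mathbf 1\{R\le H\}$ and $\tilde R'=R'\,\mathbf 1\{R\le H\}$.

A rejected pair changes nothing. If $(l,\zeta)$ is accepted, we add $l$ to $A$, record $r_l=\zeta$, and update

$$R\leftarrow R+\kappa\tilde R\varphi,\qquad R'\leftarrow R'+(1+\xi)\kappa\tilde R'\varphi,\qquad\text{where }\varphi=\langle y,\zeta e_l\rangle .$$

Since $|\kappa\varphi|\le D^{-10}$, we always have $R\le2H$. Bernoulli's inequality gives $R'\le R^{1+\xi}$.

Acceptance is decided by seven test functions $f_1,\dots,f_7$, specified in Step 4. They take values in Euclidean spaces and depend only on the profile and the pairs already accepted. The index $l$ is accepted if each test function $f$ satisfies

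$$\Big\|\int f\operatorname{Re}y_l\Big\|_2^2+\Big\|\int f\operatorname{Im}y_l\Big\|_2^2\le\frac Kn\int\|f\|_2^2 .\tag{11}$$

By Bessel's inequality, at most $7n/K$ indices fail, whatever the current state.

Each test function has the form $Fg$ with $F\in\{R,\tilde R,\tilde R-1,\tilde R'\}$. As long as

$$\int R\le3,\qquad\int R'\le3,\tag{12}$$

we have $\int F^2\le6H^{1+\xi}\le6K^{-1/\xi}n/t$. For an accepted pair, (11) then implies

$$\Big\|\int Fg\,\varphi\Big\|_2,\ \ \Big\|\int Fg\,\bar y_l\Big\|_2\ \le\ \frac{\max_a\|g(a)\|_2}{K\sqrt t}.\tag{13}$$

**Step 3: few indices are rejected.** Generate $S$ as a uniformly random sequence of $s$ distinct indices. Fix $t\ge t_0$ positions in this sequence, a phase in $\Gamma$ for each position, and a profile. Run the procedure on the resulting subsequence.

Given the earlier terms of the subsequence, the next index is uniform on at least $n/2$ values. It is therefore rejected with probability at most $14/K$. Hence more than $\xi^2t/4$ rejections occur with probability at most $2^t(14/K)^{\xi^2t/4}$.

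The number of choices of positions, phases and profile is at most $(eD^{10})^t(2D^6)^te^t$. By (2), $K^{\xi^2/4}\ge D^{25}$. The total failure probability is thus at most $\sum_{t\ge t_0}e^{-2t}\le e^{-\sqrt s}$.

Outside this event, every $(T,r)$ has a run with a dominating profile in which $|T\setminus A|\le\xi^2t/4$. We fix this run. The rest of the proof is deterministic.

**Step 4: what acceptance preserves.** Parts (a) and (b) together prove (12) by induction over the updates.

*(a) The mass of $R'$.* Let $f_1=\tilde R'$. By (13), an update changes $\int R'$ by at most $2\tau/(Kt)$. So $\int R'\le3$ throughout.

*(b) Moments of order at most three.* Let $\mathcal G$ consist of the functions $\pm g$ and $\pm cg$, where $g$ is a product of at most three members of $\mathcal B$. The empty product is included. These functions are bounded by $D^{3/2}$, and $|\mathcal G|\le4(2n+1)^3$. Put

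$$\Sigma=\sum_{g\in\mathcal G}\exp\Big(D^8\int(R-1)g\Big).$$

Let $\nu_g$ be the summands divided by $\Sigma$, and let $f_2=\tilde R\,(\sqrt{\nu_g}\,g)_{g\in\mathcal G}$.

An update changes the exponent of $g$ by $d_g=D^8\kappa\int\tilde Rg\varphi$, and $|d_g|\le3D^{10}\kappa\le1$. By (13), $\log\Sigma$ grows by at most

$$2\sum\nu_g|d_g|\le2\Big(\sum\nu_gd_g^2\Big)^{1/2}\le\frac{2D^{19/2}\tau}{Kt}\le\frac1t .$$

Hence $\log\Sigma\le\log|\mathcal G|+1\le D$ at all times, and

$$\Big|\int(R-1)g\Big|\le\gamma\qquad(g\in\mathcal G).\tag{14}$$

In particular, $\int R\le1+2\xi$.

*(c) The truncated mass.* For $|x|\le D^{-10}$, Taylor's formula gives

$$\log(1+(1+\xi)x)\ge(1+\xi)\log(1+x)-\tfrac12\xi(1+2\xi)x^2 .$$

Sum this over the factors of $R$ and $R'$, and use (10). The result is $R'\ge R^{1+\xi}e^{-\xi(1-3\xi)L}$. Thus $R'\ge KR$ wherever $R>H$, and at all times

$$\int(R-\tilde R)\le3/K .\tag{15}$$

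*(d) The mean.* Let $d=\kappa^{-1}\int Ry-r_A$, which is initially zero. An update changes $d$ by $\Delta=\int(\tilde R-1)\varphi y$. Let $\mathcal E=\{\pm e_k,\pm\mathrm ie_k:1\le k\le n\}$. By (14) and (15),

$$|\langle\chi,\Delta\rangle|\le\sqrt2\gamma+3D/K\le2\gamma\qquad(\chi\in\mathcal E).$$

Define

$$\operatorname{sm}(x)=2\gamma\log\sum_{\chi\in\mathcal E}e^{\langle\chi,x\rangle/(2\gamma)},\qquad V(d)=\min_x\Big\{\frac{\|d-x\|_\mu}{\sqrt t}+\operatorname{sm}(x)\Big\}.$$

Since $\operatorname{sm}(x)\ge\|x\|_\infty/\sqrt2$, the minimum is attained. Choose a minimizer $x$ by a fixed rule. Let $\nu_\chi$ be the normalized summands in $\operatorname{sm}(x)$, and let $h=\sum\nu_\chi\chi$ be the gradient of $\operatorname{sm}$ at $x$.

Optimality of $x$ gives $|\langle h,g\rangle|\le\|g\|_\mu/\sqrt t$ for every $g$. In particular, $|\langle h,y\rangle|\le\sqrt{D/t}$. Take

$$f_3=(\tilde R-1)\langle h,y\rangle,\qquad f_4=(\tilde R-1)\big(\sqrt{\nu_\chi}\,\langle\chi,y\rangle\big)_{\chi\in\mathcal E}.$$

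Use $x+\Delta$ as a candidate in $V(d+\Delta)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$, followed by (13), gives

$$V(d+\Delta)-V(d)\le\langle h,\Delta\rangle+\frac1{2\gamma}\sum\nu_\chi\langle\chi,\Delta\rangle^2\le\frac{\sqrt D}{Kt}+\frac{D}{2\gamma K^2t}\le\frac\gamma t .$$

At the end of the run, $V(d)\le2\gamma\log(4n)+\gamma\le D^{-6}$. By (3),

$$\mathcal N(d)\le\sqrt2D^3V(d)\le2D^{-3}.\tag{16}$$

*(e) The Gram matrix.* Let $E=\int c(R-1)y_Ay_A^*$, viewed as an $n\times n$ matrix, and put

$$\Xi(E)=\min_Z\big\{\|E-\gamma Z\|_{\rm tr}+\tfrac\gamma2\|Z\|_F^2\big\}.$$

The minimizer $Z$ is obtained by clipping the eigenvalues of $E/\gamma$ to $[-1,1]$. It is Hermitian, supported on $A\times A$, and satisfies $\|Z\|\le1$. For Hermitian $\Delta$, the candidate $Z+\Delta/\gamma$ gives

$$\Xi(E+\Delta)-\Xi(E)\le\operatorname{tr}(Z\Delta)+\|\Delta\|_F^2/(2\gamma).$$

Take $f_5=\tilde Rc\,y^*Zy$, $f_6=\tilde Rc\,y_Ay_A^*$ and $f_7=Rc\,y_A$. Let $\Delta$ be the change in $E$ when $l$ is accepted. With $A$ and $R$ denoting their values before the update, $\Delta$ has three parts.

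- On $A\times A$ it equals $\kappa\int c\tilde R\varphi\,y_Ay_A^*$. Since $\|y_A\|_2^2\le Dt$, inequality (13) bounds both the Frobenius norm of this block and $|\operatorname{tr}(Z\Delta)|$ by $\tau D/K$.
- The new off-diagonal column is $\int cRy_A\bar y_l+\kappa\int c\tilde R\varphi\,y_A\bar y_l$, and the new row is its adjoint. The first term has norm at most $\sqrt D/K$ by (13). Each function $c\varphi y_k\bar y_l$ is odd and is a combination of eight members of $\mathcal G$ with coefficients of modulus at most $1$. By (14) and (15), the second term has norm at most $9\gamma\kappa\sqrt t=9\gamma\tau$.
- The new diagonal entry has modulus at most $2\gamma$ by (14).

Thus $\|\Delta\|_F^2\le210\tau^2\gamma^2$, and $\Xi$ grows by at most $106\tau^2\gamma\le D\gamma$ per update. At the end of the run,

$$\|E\|_{\rm tr}\le\Xi(E)+\gamma t\le D^{-5}t .\tag{17}$$

**Step 5: the plan.** Using the final $R$ and $A$, set

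$$p_a=\tfrac12R(a)w(a),\qquad v_a=\frac{y(a)}{\tau\sqrt t},\qquad b_a=\sqrt{c(a)/t}\;y(a)_A\qquad(a\in\mathcal A).$$

The size is $t\int R\le(1+2\xi)t$. The mean is $\kappa^{-1}\int Ry$, which is controlled by (16). By (14), the variance is

$$\tau^{-2}\max_{l,\zeta}\int R\langle y,\zeta e_l\rangle^2\le(1+2\gamma)/\tau^2 .$$

The bounds on the step and on the scalars follow from $\|y\|_\infty^2\le D$. Finally, (10) gives $\|b_a\|_2\le1$, and $\sum p_ab_ab_a^*-I=E$ on $\mathbb C^A$ is controlled by (17). ∎

### Proof of Lemma 2

Suppose first that $r$ is unimodular on $S$. Apply Lemma 1 to $T_0=S$, then to $T_{k+1}=T_k\setminus A_k$, and stop when fewer than $t_0$ indices remain. We have $|T_k|\le(\xi^2/4)^ks$, so at most $10\log D$ plans arise. Dilate the $k$th plan by $2^k/\xi$ for each $k\ge1$, and take the union of all the plans.

The size is at most

$$(1+2\xi)s\Big(1+\xi^{-1}\sum_{k\ge1}(\xi^2/2)^k\Big)\le(1+4\xi)s.$$

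The variance is at most $(1+\xi)^2/\tau^2\le(1+8\xi)/(2L)$, and the step is at most $\sqrt{D/t_0}\le D^{-10}$. By (3), the untreated part of $r$ has $\mathcal N$-norm at most $D^{-2}$. The total error is at most $(10\log D+1)D^{-2}\le1/D$.

A general $r$ is the average of two vectors that are unimodular on $S$. Take the union of their plans with all intensities halved. ∎

### Proof of Lemma 3

Let $Y=z-\sum X_kv_k$ and $\bar\sigma^2=(1+\xi)\sigma^2$. We have $e^u-1-u\le(1+\xi)u^2/2$ for $|u|\le\xi$. Hence (4) gives

$$\mathbb Ee^{\lambda\langle Y,\zeta e_l\rangle}\le e^{\lambda^2\bar\sigma^2/2}\qquad(|\zeta|=1,\ 0\le\lambda\le D^3).$$

Let $1\le B\le2L$ and take $\lambda=\sqrt{2B}/\bar\sigma$. Since $u_+^2\le\lambda^{-2}e^{\lambda u}$,

$$\mathbb E\big(\langle Y,\zeta e_l\rangle-\bar\sigma\sqrt{2B}\big)_+^2\le\sigma^2e^{-B}.$$

There is a set of at most $D$ phases over which $|Y_l|\le(1+\xi)\max_\zeta\langle Y,\zeta e_l\rangle$. Therefore

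$$\mathbb E\big(|Y_l|-(1+\xi)\bar\sigma\sqrt{2B}\big)_+^2\le2D\sigma^2e^{-B}.$$

Clip each $Y_l$ radially at this threshold, with $B=10\log D$ on $S$ and $B=L+10\log D$ off $S$. The part removed has expected squared norm at most $4D^{-9}\sigma^2s$. By Markov's inequality and (3), its $\mathcal N$-norm is at most $\sigma/D$, except with probability $4/D$.

Let $r'$ be the clipped vector on $S$. Its entries are at most $5\sigma\sqrt{\log D}$. The clipped vector off $S$ has $\mathcal N$-norm at most $(1+\xi)^2\sigma\sqrt{2L}$. This gives both bounds.

By Markov's inequality, the bound on $\sum X_k$ holds with probability at least $\xi/(1+\xi)$. Finally, $\xi/(1+\xi)-4/D\ge\xi/2$. ∎

### Proof of Lemma 4

Let $\mathcal V$ be the span of the eigenvectors of $\sum p_kb_kb_k^*$ with eigenvalue at least $1/2$, and let $M$ be the restriction of this matrix to $\mathcal V$. Then

$$d:=\dim\mathcal V\ge|A|-2D^{-5}s\ge(1-\xi)s.$$

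Let $\tilde b_k$ be the projection of $b_k$ onto $\mathcal V$. Choose a set $\mathcal I$ of $d$ indices with probability

$$\frac{|\det(\tilde b_k)_{k\in\mathcal I}|^2\prod_{k\in\mathcal I}p_k}{\det M}.$$

These probabilities sum to one by the Cauchy–Binet formula. Let $X_k=\mathbf 1\{k\in\mathcal I\}$ and $q_k=p_k\tilde b_k^*M^{-1}\tilde b_k$. The same formula, and the inequality $\det B\le e^{\operatorname{tr}(B-I)}$ for $B\succeq0$, give

$$\mathbb Ee^{\sum f_kX_k}=\frac{\det\big(\sum e^{f_k}p_k\tilde b_k\tilde b_k^*\big)}{\det M}\le\exp\Big(\sum q_k(e^{f_k}-1)\Big).$$

So the counts are admissible. Since $\|\tilde b_k\|_2\le1$,

$$\sum(q_k-p_k)_+\le\sum p_k\tilde b_k^*\,|M^{-1}-I|\,\tilde b_k=\|M-I\|_{\rm tr}\le D^{-5}s .$$

The probability that $|\det(\tilde b_k)_{k\in\mathcal I}|^2<e^{-3s}$ is at most $e^{-3s}2^se^{\sum p_k}\le e^{-s}$. Otherwise, the eigenvalues of $\sum_{k\in\mathcal I}\tilde b_k\tilde b_k^*$ on $\mathcal V$ have product at least $e^{-3s}$. Their sum is at most $s$, so every subproduct is at most $e^s$. Hence at most $8s/\log D\le\xi s$ of them are below $D^{-1/2}$.

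The selected $b_k$ are linearly independent, so they belong to distinct rows. Let $\Omega$ be the set of these rows. On a subspace of dimension at least $(1-2\xi)s$,

$$g^*Q_\Omega g\ge\frac sD\sum_{k\in\mathcal I}|b_k^*g|^2\ge sD^{-3/2}\|g\|_2^2 .$$

Thus $\Omega$ is nearly spanning. ∎

### Proof of Lemma 5

**Step 1: conditioning.** We use the lower barrier of [19]. Put $\Theta=3\xi D^2\ge\Lambda$. For $Q=Q_{\Omega_0}$ and $\ell=-sD^{-2}$, we have $Q\succ\ell I$ and

$$\operatorname{tr}(Q-\ell I)^{-1}\le2\xi D^2+D^{3/2}\le\Theta.$$

Suppose that $Q\succ\ell I$ and $\operatorname{tr}(Q-\ell I)^{-1}\le\Theta$. Put $\ell'=\ell+1/(4\Theta)$ and $B=(Q-\ell'I)^{-1}$. Since $Q-\ell I\succeq I/\Theta$, we have $B\succ0$ and

$$\operatorname{tr}B\le2\Theta,\qquad\operatorname{tr}B\le\Theta+\frac{\operatorname{tr}B^2}{4\Theta}.$$

By the Sherman–Morrison formula, adding $(\hat u_j)_S(\hat u_j)_S^*$ to $Q$ lowers $\operatorname{tr}B$ by

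$$\frac{(u_j)_S^*B^2(u_j)_S}{\mu_j+(u_j)_S^*B(u_j)_S}.$$

Over all $j$, the numerators sum to $\operatorname{tr}B^2$ and the denominators to $\Lambda+\operatorname{tr}B\le3\Theta$. Some row therefore restores the bound $\Theta$ at the new barrier $\ell'$.

After $\lceil24\xi s\rceil$ steps the barrier is at least $sD^{-2}$. Let $G$ have the rows $\hat u_j^*$ for $j\in\Omega_0$ and for the added indices, with repetitions. Let $G_S$ consist of its columns in $S$. Then $G$ has at most $2s$ rows, its entries have modulus at most $1$, and $G_S^*G_S\succeq sD^{-2}I$. Since

$$|\hat u_j^*h_S|\le\sqrt n\,|u_j^*h|+\|h_{S^c}\|_1,$$

inequality (6) holds for every $\Omega$ that contains the rows of $G$.

Define $Jg=G^*G_S(G_S^*G_S)^{-1}g_S$. Then $Jg\in W_\Omega$ for every such $\Omega$, and

$$(Jg)_S=g_S,\qquad\|Jg\|_\infty\le2D\|g_S\|_2.$$

**Step 2: halving.** We claim that every $g$ admits a combination $\tilde g$ of at most $\lceil\xi s\rceil$ vectors $u_j$ with

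$$\|(I-J)(g-\tilde g)\|_\infty\le D^2\|g\|_\mu/\sqrt s .\tag{18}$$

We may assume $\|g\|_\mu=1$. Then $g$ is a convex combination of unimodular multiples of the $\hat u_j$. It is therefore a limit, as $k\to\infty$, of averages of $2^k\lceil\xi s\rceil$ such vectors.

Consider an average of $2M$ such vectors. Pair them, and let $d_1,\dots,d_M$ be the half-differences, so that $\|d_i\|_\infty\le1$. Keeping one vector from each pair changes the average by $M^{-1}\sum\pm d_i$, with signs of our choice.

The vectors $x_i=(e_i,(d_i)_S/\sqrt s)\in\mathbb R^M\times\mathbb C^S$ have norm at most $\sqrt2$. Each real or imaginary coordinate of $(I-J)d_i$ is the inner product of $x_i$ with a vector that does not depend on $i$ and has norm at most $\sqrt M+2D\sqrt s$. By Theorem 4 below, some choice of signs gives

$$\Big\|(I-J)\frac1M\sum\pm d_i\Big\|_\infty\le C\sqrt{\log n}\,\Big(\frac1{\sqrt M}+\frac{D\sqrt s}M\Big).$$

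Halve repeatedly until $\lceil\xi s\rceil$ vectors remain. The errors form geometric series, with total at most $C'D\sqrt{\log n}/(\xi\sqrt s)\le D^2/(2\sqrt s)$. Taking $k$ large proves (18).

**Step 3: the certificate.** Let $r-z=g'+g''$ attain $\mathcal N(r-z)$, and apply (18) to $g''$. Put

$$z'=z+\tilde g+J(g''-\tilde g)=r-g'-(I-J)(g''-\tilde g).$$

Then $z'_S=r$ and $\|z'_{S^c}\|_\infty\le\mathcal N(r-z)\le1-\xi$. Let $\Omega$ consist of the rows of $G$ and those used by $\tilde g$. At most $\lceil24\xi s\rceil+\lceil\xi s\rceil\le27\xi s$ rows have been added to $\Omega_0$. ∎

## Appendix F: A Vector Balancing Inequality

Banaszczyk [20] proved that vectors of Euclidean norm at most $1/5$ have a signed sum in any convex body of standard Gaussian measure at least $1/2$. Applying this to an intersection of slabs gives the form used above.

**Theorem 4** (Banaszczyk). *There is an absolute constant $C$ such that, for all vectors $x_1,\dots,x_M$ and $w_1,\dots,w_N$ in a real Euclidean space, some signs $\sigma_i\in\{\pm1\}$ satisfy*

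$$\max_k\Big|\sum_i\sigma_i\langle x_i,w_k\rangle\Big|\le C\sqrt{\log(2N)}\,\max_i\|x_i\|_2\,\max_k\|w_k\|_2 .$$

## References

[1] Y. Zhou, H. Zhang, and Y. Liang, "Compressive sensing with orthonormal measurements," presented in part at the 54th Allerton Conference, 2016.

[2] E. Candès and J. Romberg, "Sparsity and incoherence in compressive sampling," *Inverse Problems*, vol. 23, 2007.

[3] E. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.*, vol. 23, 2014.

[5] C. Boyer, J. Bigot, and P. Weiss, "Compressed sensing with structured sparsity and structured acquisition," arXiv:1505.01619.

[6] B. Adcock, C. Boyer, and S. Brugiapaglia, "On oracle-type local recovery guarantees in compressed sensing," arXiv:1806.03789.

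[7] S. Ruetz, "Adapted variable density subsampling for compressed sensing," arXiv:2206.13796.

[8] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557.

[10] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[11] S. Goldman and M. Kearns, "On the complexity of teaching," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[12] J. Liu and X. Zhu, "The teaching dimension of linear learners," *J. Mach. Learn. Res.*, vol. 17, 2016.

[13] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[14] Y. Chen and R. Eldan, "Localization schemes: A framework for proving mixing bounds for Markov chains," in *Proc. FOCS*, 2022.

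[15] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, 1977.

[16] W. Burstein, A. Iosevich, and B. Krause, "A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems," arXiv:2610.39025.

[17] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, 2006.

[19] J. Batson, D. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[20] W. Banaszczyk, "Balancing vectors and Gaussian measures of $n$-dimensional convex bodies," *Random Structures & Algorithms*, vol. 12, 1998.

[21] V. Reis and T. Rothvoss, "Approximate Carathéodory bounds via discrepancy theory," arXiv:2207.03614.
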